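# The Reversal BFGS Bundle Method Can Converge to a Nonoptimal Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lemaréchal and Sagastizábal proposed a proximal bundle method whose metric is updated by applying BFGS to a "reversal" secant pair of the Moreau-Yosida regularization. They left open whether it minimizes every convex function. We show that it does not. For a Lipschitz convex function of three variables with a unique minimizer, and a suitable choice of subgradients, all steps are exact proximal steps and yet the iterates converge to a nonoptimal point. Their curved search is no remedy: for any values of its tolerances, it fails in sufficiently high dimension on a function that is affine near every iterate. On the positive side, a bounded sequence of descent iterates of the basic method, with nonsingular matrices, is minimizing if the function is differentiable at its cluster points. No Lipschitz condition on the gradient is needed.

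**Key words.** Bundle methods, BFGS, convex optimization, counterexample, proximal point, variable metric.

**AMS Subject Classification.** Primary: 65K05. Secondary: 90C25, 90C53.

## 1 Introduction

We consider a convex function $f:\mathbb R^N\to\mathbb R$, known through a black box that returns $f(x)$ and one subgradient $g(x)$. The linearizations collected so far define a cutting-plane model $\check f\le f$. The variable metric bundle method of [LS94] combines three operations.

(i) Given a center $x_n$ and a matrix $M_n$, a candidate $y^c$ minimizes
$$\check f(y)+\tfrac12\langle M_n(y-x_n),y-x_n\rangle .\tag{1}$$

(ii) Let $\delta_n$ be $f(x_n)$ minus the optimal value of (1). The candidate becomes the next center if
$$f(y^c)\le f(x_n)-m\delta_n .\tag{2}$$

(iii) The matrix is then updated with the *reversal pair*
$$v=g(x_{n+1})-g(x_n),\qquad u=x_{n+1}-x_n+M_n^{-1}v .\tag{3}$$

The pair (3) is an exact secant pair for the Moreau-Yosida regularization of $f$ in the metric $M_n$. This regularization has a Lipschitz gradient, so BFGS seems to be in its natural setting. However, the regularization changes with $M_n$. Convergence is proved in [LS94, Theorem 12] for scalar matrices, and the case of the full BFGS update is stated there as unresolved. The sequel [LS97] analyzes conceptual forms of the method and gives no convergence result for the implementable ones.

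Related work falls into three groups.

- When $\nabla f$ is Lipschitz continuous, the trace of $M_n$ grows at most linearly. Convergence then follows by arguments of [Pow76] and [BGLS95].
- For nonsmooth $f$, convergence has been obtained by assuming bounded metrics [Mif96], by keeping the regularization separate from the quasi-Newton matrix [BGLS95], [BQ00], or by damping the update [CRZ20].
- Ordinary BFGS with a line search can fail on nonconvex functions [Dai02], [Mas04]. Its behaviour on nonsmooth functions was examined in [LO13], and examples of failure on nonsmooth convex functions have recently appeared in [Xie26]. These examples involve neither a bundle nor a regularization, which are the devices meant to prevent such failures.

We answer the question of [LS94] in the negative, and identify where a failure must occur.

- The method can fail in $\mathbb R^3$, even when each step is an exact proximal step. In $\mathbb R^9$ it can fail regardless of how the bundle is managed (Theorem 6).
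- The improved algorithm of [LS94], which includes a curved search, can also fail. In that example $f$ is differentiable at all iterates, so the black box has no freedom (Theorem 11).
- A bounded run of the basic method with nonsingular matrices can fail only by accumulating at a point where $f$ is not differentiable (Theorem 13).

In our examples $f$ is linear on a convex region bounded by gently sloping walls. Along a wall the method moves slowly. Meanwhile, jumps of the subgradient across the wall shear the metric, until the method is nearly as slow without the wall. A new wall then repeats the operation at a smaller scale. Self-similar runs were used against BFGS in [Dai02] and [Mas04], and building $f$ from the answers of an adversary goes back to [NY83].

Section 2 collects the formulae we need. The counterexamples are in §3 and §4, and the convergence theorem is in §5.

## 2 Preliminary Results

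The following is Algorithm 5 of [LS94], with the options called (g-f) and (fqN) there and without a stopping test.

**Algorithm 1.**

*Step 0.* Choose $m\in\,]0,1[$ and $x_0$. Set $M_0=\mathrm I$ and $n=0$. The bundle consists of the linearization at $x_0$.

*Step 1.* Compute $y^c$ and $\delta_n$ from (1). Call the black box at $y^c$ and add the new linearization to the bundle.

*Step 2.* If (2) holds, make a *descent-step*: set $x_{n+1}=y^c$, form (3), set
$$M_{n+1}=M_n-\frac{M_nuu^\top M_n}{\langle M_nu,u\rangle}+\frac{vv^\top}{\langle u,v\rangle},\tag{4}$$
and increase $n$. In either case, go to Step 1. □

If $v=0$, the matrix of [LS94] becomes singular. This never happens in our examples, and we return to it in §5.

We write $H=M^{-1}$, $\langle a,b\rangle_H=\langle a,Hb\rangle$ and $|a|_H^2=\langle a,a\rangle_H$; the Euclidean norm is $\|\cdot\|$. A point $y^c=x_n+s$ solves (1) if and only if $s=-HG$ for some $G\in\partial\check f(y^c)$. With $u=s+Hv$, we set
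$$\sigma=|G|_H^2,\quad r=\langle s,v\rangle,\quad \rho=\langle u,v\rangle=r+|v|_H^2,\quad D=\langle Mu,u\rangle=\rho+r+\sigma .$$
Convexity gives $r\ge0$, so $\rho>0$ whenever $v\ne0$. The subscript $+$ refers to updated quantities.

**Lemma 2.** *If $M$ is positive definite and $\rho>0$, then $M_+$ is positive definite and*
$$H_+=H+\frac{us^\top+su^\top}{\rho}-\frac{r}{\rho^2}\,uu^\top .\tag{5}$$
*If $b$ is $H$-orthogonal to $G$ and $v$, then $\langle b,s\rangle=0$ and $H_+b=Hb$.*

*Proof.* The inverse BFGS formula is $H_+=(\mathrm I-uv^\top/\rho)H(\mathrm I-vu^\top/\rho)+uu^\top/\rho$. Expand it and substitute $Hv=u-s$. For the last assertion, note that $\langle b,s\rangle=\langle b,u\rangle=0$. □

Most of our computations take place in a plane spanned by two vectors $e$ and $\nu$. They will be the slope of the linear part of $f$ and the normal of a wall. Put
$$\theta=-\frac{\langle e,\nu\rangle_H}{|\nu|_H^2},\qquad \omega=\frac{|e+\theta\nu|_H^2}{|\nu|_H^2}.$$
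Thus $e+\theta\nu$ is $H$-orthogonal to $\nu$, and $|e|_H^2=(\omega+\theta^2)|\nu|_H^2$.

**Lemma 3.** *(i) Let $0<c<1$ and $\nu=w-ce$, where $\langle w,e\rangle_H=0$ and $|w|_H^2=(1-c^2)|e|_H^2$. The update with $G=e$ and $v=\nu$ gives*
$$|\nu|_{H_+}^2=(1+c)|e|_H^2,\qquad\theta_+=1,\qquad\omega_+=\frac{2(1-c)}{1+c}.$$

*(ii) The update with $G=e+\theta\nu$ and $v=\Delta\nu$, $\Delta\neq0$, leaves $|\nu|_H$ unchanged and gives*
$$\theta_+=\theta+\omega/\Delta,\qquad\omega_+=\omega+(\omega/\Delta)^2 .\tag{6}$$

*(iii) Let $\theta\in[0,1]$ and $\Delta=\frac32-\theta$. The update with $G=e+\theta\nu$ and $v=-e-\frac32\nu$ decreases $|\nu|_H$. Uniformly in $\theta$ as $\omega\to0$,*
$$\theta_+=\theta-\omega/\Delta+O(\omega^2),\qquad \omega_+/\omega=1+4\omega/\Delta^2+O(\omega^2).$$

*Proof.* (i) Normalize $|e|_H=1$. Then $|\nu|_H=1$, $r=c$, $\rho=1+c$ and $u=H(\nu-e)$. Formula (5) gives $|e|_{H_+}^2=3-c$ and $|\nu|^2_{H_+}=-\langle e,\nu\rangle_{H_+}=1+c$.

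For the other two cases normalize $|\nu|_H=1$. Then $\langle G,s\rangle=-\omega$ and $\langle\nu,s\rangle=0$.

(ii) Here $r=0$, $\rho=\Delta^2$, $\langle G,u\rangle=-\omega$ and $\langle\nu,u\rangle=\Delta$. Hence
$$|\nu|_{H_+}^2=1,\qquad\langle G,\nu\rangle_{H_+}=-\omega/\Delta,\qquad|G|^2_{H_+}=\omega+2\omega^2/\Delta^2 .$$

(iii) Here $v=-G-\Delta\nu$, $r=\omega$, $\rho=\Delta^2+2\omega$, $\langle G,u\rangle=-2\omega$ and $\langle\nu,u\rangle=-\Delta$. Hence
$$|\nu|_{H_+}^2=1-\frac{\omega\Delta^2}{\rho^2},\quad\langle G,\nu\rangle_{H_+}=\frac\omega\Delta+O(\omega^2),\quad|G|_{H_+}^2=\omega+\frac{4\omega^2}{\Delta^2}+O(\omega^3).$$
In both cases, orthogonalize $G$ against $\nu$ for $H_+$. □

Our constructions first produce a function that is unbounded below. The next lemma provides a minimizer without affecting the run.

**Lemma 4.** *Let $\|e\|=1$. Let $\varphi$ be a finite supremum-valued function of the form $\varphi=\sup_i\ell_i$, where the $\ell_i$ are affine and their slopes $g$ are bounded and satisfy $\langle g,e\rangle\ge\gamma>0$. Suppose $x_n\to\bar x$ and $\varphi(x_n)\ge\varphi(\bar x)$. Then some Lipschitz convex $f\ge\varphi$ agrees with $\varphi$ near $\bar x$ and near each $x_n$, and has a unique minimizer, different from $\bar x$.*

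*Proof.* Take $t>\sup_n\|x_n-\bar x\|$ and $a=\bar x-te$. Set
$$f(x)=\max\{\varphi(x),\ \varphi(\bar x)-\gamma t+\tfrac\gamma2\|x-a\|\}.$$
The second term is less than $\varphi(\bar x)$ at $\bar x$ and at each $x_n$. Since $\varphi(a)\le\varphi(\bar x)-\gamma t$, the unique minimizer is $a$. □

## 3 Failure with Exact Proximal Steps

We first reduce the construction to a scalar recursion. Choose $c\in\,]0,1[$ and numbers $\lambda_0=1,\lambda_1,\dots,\lambda_L=0$ in $[0,1]$, with $\Delta_i:=\lambda_{i+1}-\lambda_i\ne0$. Starting from
$$\theta_0=1,\qquad\omega_0=\frac{2(1-c)}{1+c},$$
define $\theta_i$ and $\omega_i$ by (6) with $\Delta=\Delta_i$. Set $\xi=(1+c)\omega_L$.

**Proposition 5.** *Assume that all $\theta_i$ lie in $[0,1]$, that $\theta_L=0$, and that $\xi^k<1-c$ for some integer $k\geq1$. Then there are a Lipschitz convex function $f$ on $\mathbb R^{k+1}$, with a unique minimizer, and a black box with the following properties. For every $m$, Algorithm 1 started at $0$ makes only descent-steps. Each $x_{n+1}$ is the exact proximal point of $x_n$ for $f$ and $M_n$. The sequence $\{x_n\}$ converges to a nonoptimal point.*

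*Proof.* We define the run first and the function afterwards. Put $\alpha=\sqrt{(1-c)\xi^k}$, so that
$$\xi^k<\alpha<1-c .\tag{7}$$
Let $e$ be the first coordinate vector. Let $\nu_{-k},\dots,\nu_{-1}$ be multiples of the other coordinate vectors, with $\|\nu_i\|^2=(1+c)\xi^i$. For $j\ge0$ define
$$\nu_j=\alpha\nu_{j-k}-ce .\tag{8}$$

*The run.* It is divided into stages $j=0,1,\dots$. At the start of stage $j$ the current subgradient is $e$, and we maintain the following property:
$$e,\nu_{j-k},\dots,\nu_{j-1}\ \text{are $H$-orthogonal},\qquad |e|_H^2=\xi^j,\qquad|\nu_i|_H^2=(1+c)\xi^i\quad(j-k\le i<j).\tag{9}$$
It holds for $j=0$.

The first step of stage $j$ uses $G=e$. It reaches a point $p_j$, where the black box returns $e+\nu_j$. Since $|\alpha\nu_{j-k}|_H^2=(1-c^2)\xi^j$, Lemma 3(i) applies.

Then come $L$ steps, numbered $i=0,\dots,L-1$. Step $i$ uses $G=e+\theta_i\nu_j$, and the black box returns $e+\lambda_{i+1}\nu_j$ at the point reached. Lemma 3(ii) applies to each of them.

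At the end of the stage the subgradient is $e$ again. Since $\theta_L=0$, the vectors $e$ and $\nu_j$ are $H$-orthogonal, and $|e|_H^2=\xi^{j+1}$. By Lemma 2, the vectors $H\nu_{j-k+1},\dots,H\nu_{j-1}$ have not changed. This proves (9) for $j+1$.

*The geometry.* Set $p_{-1}=0$. Every step $s$ between $p_j$ and $p_{j+1}$ is orthogonal to $\nu_{j-k+1},\dots,\nu_j$. It also satisfies $\langle e,s\rangle=-\sigma<0$. By (8),
$$\langle\nu_{i+k},s\rangle=\alpha\langle\nu_i,s\rangle+c\sigma .$$
It follows that $\langle\nu_i,s\rangle>0$ for $i>j$ and $\langle\nu_i,s\rangle\le0$ for $i\le j$. Thus $\langle\nu_i,\cdot\rangle$ is largest along the run at $p_i$:
$$\langle\nu_i,x_n-p_i\rangle\le0\qquad\text{for all } i,n\ge 0.\tag{10}$$
Equality holds for the iterates from $p_i$ to $p_{i+1}$.

Solving (8) gives
$$\nu_i=\alpha^l\nu_{i-lk}-c_ie,\qquad l=\lfloor i/k\rfloor+1,\qquad 0\le c_i<\frac c{1-\alpha}<1 .$$
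The orthogonality relations therefore give $\|s\|\le C\sigma\alpha^{-j/k}\le C'(\xi\alpha^{-1/k})^j$ for each step between $p_j$ and $p_{j+1}$. There are at most $L+1$ such steps, so (7) shows that $x_n$ converges to some $\bar x$.

*The function.* Define
$$\varphi(x)=\langle e,x\rangle+\max\Big\{0,\ \sup_{i\ge0}\langle\nu_i,x-p_i\rangle\Big\}.$$
Its slopes are bounded, and their first components are at least $1-c/(1-\alpha)>0$. By (10), $\varphi(x_n)=\langle e,x_n\rangle$. Let $f$ be given by Lemma 4.

At the iterates from $p_j$ to $p_{j+1}$, the pieces with slopes $e$ and $e+\nu_j$ are both active. So the prescribed answers are subgradients of $f$. These two pieces belong to the bundle once $p_j$ has been reached. Hence each $G$ is a subgradient at $x_{n+1}$ of both $\check f$ and $f$, and $x_{n+1}$ is both the candidate and the exact proximal point.

Finally, $f(x_n)-f(x_{n+1})=\sigma=2\delta_n$, so (2) holds. □

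The convergence theorem of [LS94] includes a safeguard: the constant $f(x_n)-[f(x_{n-1})-f(x_n)]/m$ may be appended to the model. This does not change an exact step whose decrease is at most $1/m$ times the preceding decrease.

**Theorem 6.** *(i) The conclusion of Proposition 5 holds in $\mathbb R^3$. For any given $m$, the example can be chosen so that the safeguard changes no step.*

*(ii) The conclusion also holds in $\mathbb R^9$, with $x_{n+1}=x_n-H_ng(x_n)$ for all $n$. This run is unchanged if $\check f$ is replaced by any convex function lying between $f$ and its linearization at $x_n$.*

*Proof.* (i) Let the $\lambda_i$ consist of the triple $1,\frac12,0$ repeated $q$ times, with $q$ large. The increments $\Delta_i$ are $-\frac12,-\frac12,1,\dots,-\frac12,-\frac12$. From (6),
$$\frac1{\omega_{i+1}}=\frac1{\omega_i}-\frac1{\Delta_i^2+\omega_i}.$$
Suppose $0<\omega_0\le\bar\omega:=4/(37q)$. Then $1/\omega_i\ge1/\omega_0-9q$, so
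$$\omega_i\le37\omega_0\le4/q,\qquad 1<\omega_{i+1}/\omega_i\le1+16/q .\tag{11}$$

For $\omega_0=\bar\omega$ we have $1/\omega_{3l}=37q/4-9l+O(1)$. Therefore, as $q\to\infty$,
$$\theta_0-\theta_L=\sum_{l<q}3\omega_{3l}+O(1/q)\ \longrightarrow\ \tfrac13\ln37>1 .$$
On the other hand, $\theta_L\to1$ as $\omega_0\to0$. By continuity, some $\omega_0\in\,]0,\bar\omega[$ gives $\theta_L=0$. We take $c=(2-\omega_0)/(2+\omega_0)$ accordingly.

The sequence $\theta_i$ falls twice and rises once in each cycle. By (11), each rise is smaller than the sum of the two falls before it, and than the sum of the two falls after it. Hence all $\theta_i$ lie in $[0,1]$.

Moreover, $\xi\le74(1-c)$ and $1-c\le\bar\omega$. So $\xi^2<1-c$ for large $q$, and Proposition 5 applies with $k=2$.

The decreases of $f$ between $p_j$ and $p_{j+1}$ are $(1+c)\xi^j\omega_i$, $i=0,\dots,L$. The first of them is smaller than the decrease that precedes it. The safeguard is therefore inactive if $1+16/q\le1/m$.

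(ii) Take $L=4$, $\omega_0=(3-2\sqrt2)/9$ and $\Delta_i=-\sqrt{\omega_i}$. Then $\omega_i=2^i\omega_0$ and $\theta_i=\lambda_i$. Also $\lambda_4=1-3(1+\sqrt2)\sqrt{\omega_0}=0$.

Here $0.0188<1-c<0.0189$ and $\xi=32(1-c)<0.605$. Hence $\xi^8<0.018<1-c$, and Proposition 5 applies with $k=8$.

In every step $G=g(x_n)$, and the linearization at $x_n$ is exact at $x_{n+1}$. So $G$ is a subgradient at $x_{n+1}$ of every model described in the statement, and $\delta_n$ is unchanged. □

**Remark 7.** In these runs $\delta_n$ tends to $0$ geometrically, while $\|G\|$ stays away from $0$. Thus the trace of $M_n$ does grow geometrically, as the estimate in [LS94, §5] allows. A stopping test based on $\delta_n$ alone would accept a nonoptimal point. □

## 4 Failure with the Curved Search

Two objections can be raised against §3. The black box chooses among several subgradients, and the steps are too short to satisfy a Wolfe condition.

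Algorithms 19 and 20 of [LS94] enforce such a condition. They replace $M_n$ by $M_n/t$ and adjust $t$, starting from $t=1$. A descent-step is made as soon as (2) holds together with their inequality (29),
$$\langle g(y^c),y^c-x_n\rangle\ge-m'\delta_n,\qquad m<m'<1 .\tag{12}$$
(We read the sign in Step 3 of their Algorithm 20 as in (29).) If (2) and (12) hold at $t=1$, the iteration coincides with that of Algorithm 1.

We now remove both objections. Fix $0<m<m'<1$, let $e$ denote the first coordinate vector, and write $z(x)=\langle e,x\rangle$.

### 4.1 Chaining Finite Runs

**Definition 8.** A *block* is a finite sequence $(x_n,f_n,g_n)$, $n=0,\dots,L$, in some $\mathbb R^{k+1}$, with linearizations $\ell_n=f_n+\langle g_n,\cdot-x_n\rangle$. It starts from $x_0=0$, $f_0=0$, $g_0=e$ and $H_0=\mathrm I$. Each $x_{n+1}$ is the candidate for the model $\check f_n=\max(\ell_0,\dots,\ell_n)$, and $H_{n+1}$ is given by (3) and (4). We require:

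(a) every step satisfies (2) and (12);

(b) $\ell_L=\ell_0=z$, and $\ell_i(x_n)<f_n$ whenever $i\ne n$ and $\{i,n\}\ne\{0,L\}$;

(c) $z(x_n)$ is strictly decreasing, and $0<\langle g_n,e\rangle<1$ for $0<n<L$;

(d) $\xi:=|e|_{H_L}^2<1$, and $\langle g_n-e,H_Le\rangle\ge0$ for $0<n<L$. □

**Proposition 9.** *If a block exists, then for some $N$ there is a Lipschitz convex function on $\mathbb R^N$, with a unique minimizer, on which Algorithm 1 started at $0$ behaves as follows. Every step satisfies (2) and (12), the function is affine near each iterate, and the iterates converge to a nonoptimal point.*

*Proof.* Choose a $(k+1)\times k$ matrix $Z$ whose columns are $H_L$-orthonormal and $H_L$-orthogonal to $e$. Let $\zeta^\top$ be its first row and $Z_1$ the remaining square matrix, which is invertible.

Take a large integer $P$, and set $N=1+Pk$ and $\varepsilon=\xi^{P/2}$. Below, $C$ denotes constants that depend on the block but not on $P$.

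For $0\le j<P$, let the $N\times k$ matrix $Y_j$ be $\xi^{j/2}$ times the $j$th group of $k$ coordinate vectors other than $e$. For $j\ge0$ put
$$U_j=[e,Y_j],\qquad Y_{j+P}=\varepsilon U_jZ=\varepsilon(e\zeta^\top+Y_jZ_1).\tag{13}$$
For large $P$, induction gives $\|Y_j\|\le1$ and $\|Y_j^\top e\|\le C\varepsilon$.

*The run.* Stage $j$ starts at a point $x^j$ with value $z(x^j)$, subgradient $e$ and inverse metric $H^j$; here $x^0=0$ and $H^0=\mathrm I$. We maintain the following property:

> $e,Y_j,\dots,Y_{j+P-1}$ are mutually $H^j$-orthogonal, with $|e|_{H^j}^2=\xi^j$ and $Y_i^\top H^jY_i=\xi^i\,\mathrm I$.

In particular $U_j^\top H^jU_j=\xi^j\mathrm I$. The points, values and subgradients of stage $j$ are
$$x^j+H^jU_jx_n,\qquad z(x^j)+\xi^jf_n,\qquad U_jg_n .$$
By (5), the corresponding inverse metrics are $H^j+\xi^{-j}H^jU_j(H_n-\mathrm I)U_j^\top H^j$.

Thus the stage is a copy of the block with all values multiplied by $\xi^j$, provided that we ignore the linearizations of earlier stages other than $z$. The choice of $Z$ and Lemma 2 give the displayed property for $j+1$.

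The linearizations of stage $j$ other than $z$ satisfy
$$\ell_n^j(x)-z(x)=\xi^j\ell_n(0)+\langle U_j(g_n-e),x-x^j\rangle,\qquad0<n<L .\tag{14}$$
We shall prove that they are strictly below $z$ at the iterates of all other stages.

*Displacements.* Let $d=x-x^i$, where $x$ is an iterate of stage $i$. Then $\|U_i^\top d\|\le C\xi^i$, and $Y_j^\top d=0$ for $i<j<i+P$. Using (13) forwards, we get
$$\|Y_j^\top d\|\le C\varepsilon\xi^i\qquad(j>i).\tag{15}$$
Using it backwards, we get $\|Y_j^\top d\|\le C\xi^i(C/\varepsilon)^l$ for $j\le i$, where $l=\lfloor(i-j)/P\rfloor$.

Since $\xi^P=\varepsilon^2$, the latter bounds are summable in $i$ for large $P$, and
$$\|Y_j^\top(x-x^j)\|\le C\xi^j\qquad\text{for every iterate $x$ from $x^j$ on.}\tag{16}$$
Summability for $j<P$ also shows that the iterates converge.

*Earlier iterates.* Let $x$ be an iterate of stage $i<j$, other than its last one. By (c), $z(x)-z(x^j)\ge\xi^i/C$. By (15), $\|Y_j^\top(x-x^j)\|\le C\varepsilon\xi^i$.

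Now $\ell_n(0)<0$ and $\langle g_n,e\rangle<1$. So for large $P$, (14) gives
$$\ell_n^j(x)\le z(x)-\xi^i/C\qquad\text{uniformly in }j>i.\tag{17}$$

*Later iterates.* Write $g_n-e=\gamma_ne+Z\beta_n$; by (d), $\gamma_n\ge0$. For an iterate $x$ from $x^{j+1}$ on,
$$\ell_n^j(x)-z(x)=\xi^j\big(\ell_n(x_L)-f_L\big)+\gamma_n\langle e,x-x^{j+1}\rangle+\varepsilon^{-1}\langle\beta_n,Y_{j+P}^\top(x-x^{j+1})\rangle .$$
The first term is at most $-\xi^j/C$ by (b), and the second is nonpositive.

The third term vanishes until $x^{j+P}$ is reached. Afterwards (16) bounds it by $C\varepsilon^{-1}\xi^{j+P}=C\varepsilon\xi^j$. Hence $\ell_n^j(x)<z(x)$ for large $P$.

*The function.* Let $\varphi$ be the supremum of $z$ and of all the $\ell_n^j$. Its slopes are bounded. Their first components are at least $\min_n\langle g_n,e\rangle-C\varepsilon>0$.

By (b) and the last two paragraphs, $\varphi$ takes the prescribed values. With the uniformity in (17), it coincides with the prescribed linearization near each iterate.

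The linearizations that we ignored are below $z$ at every later candidate, and $z$ is in the bundle. So they change neither the candidates nor $\delta_n$. Lemma 4 completes the proof. □

### 4.2 Construction of a Block

The construction uses very steep walls in auxiliary directions. Such a wall can enforce (12) while hardly deflecting the run. A jump of the subgradient onto such a wall hardly changes the metric.

**Proposition 10.** *A block exists for every $0<m<m'<1$.*

*Proof.* Let $e,b$ be orthonormal, $\Pi=\operatorname{span}(e,b)$ and $\nu=\sqrt{1-c^2}\,b-ce$. We take $c<1$ close to $1$; in particular $c>2/3$ and $1-c<m'/2$. Set $\kappa=m'/4$.

*A planar recursion.* Starting from the identity on $\Pi$, apply Lemma 3(i) once. Then apply Lemma 3(iii) as long as $\theta\ge0$.

While $\omega$ is small, each application satisfies
$$\omega/2\le\theta-\theta_+\le3\omega,\qquad0<\ln(\omega_+/\omega)\le9(\theta-\theta_+).$$
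The total decrease of $\theta$ is at most $2$. So for $c$ close to $1$, $\omega$ stays below $e^{18}$ times its initial value and does remain small. (In this one expression $e$ is Euler's number.)

The recursion therefore stops after some number $p$ of applications, with $-3\omega\le\theta<0$. Since $|\nu|_H^2\le2$, we then have
$$\bar\xi:=|e|_H^2\le2(\omega+9\omega^2)<1 .$$

Choose $\bar h>0$ and then an integer $q$ such that
$$m(\bar h+\bar\xi/2)<\bar\xi<m'(\bar h+\bar\xi/2),\qquad \bar h/q<\min\{\bar\xi/2,\ \bar\xi-m(\bar h+\bar\xi/2)\}.\tag{18}$$

*The answers.* Add orthonormal directions $w_1,\dots,w_Q$, orthogonal to $\Pi$, where $Q=p+q$. Let $W$ be their sum and let $K$ be a large parameter.

At each candidate $x_n$ we prescribe $g_n$ and the height $h_n=f_n-\check f_{n-1}(x_n)$, in the following order.

| Answer | $g_n$ | $h_n$ |
|---|---|---|
| entry | $e+\nu$ | $1/K$ |
| for $i=1,\dots,p$: a fresh wall, | $\kappa e+Kw_i$ | $1/K$ |
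| followed by a tilted wall | $\kappa e+Kw_i-e-\frac32\nu$ | $1/K$ |
| for $i=1,\dots,q$: a fresh wall | $\kappa e+Kw_{p+i}$ | $i\bar h/q$ |
| release | $\kappa e+Kw_Q-\sqrt K\,W-tb$ | $\bar h$ |
| exit | $e$ | $0$ |

The constant $t$ will be chosen independently of $K$. All estimates below refer to $K\to\infty$, with the other parameters fixed. We call the fresh, tilted and release linearizations *steep*.

*The limit run.* We compare with a run in $\Pi$ whose model is $z+\max\{0,\langle\nu,\cdot+e\rangle\}$. Its matrix $\bar H$ is updated only at the entry and at the tilted walls, as in the planar recursion. Its steps are as follows.

- The first step is $-e$.
- Up to the last tilted wall, the steps are $-\bar H(e+\theta\nu)$ with $\theta\in[0,1]$. They are orthogonal to $\nu$.
- Afterwards the steps equal $-\bar He$, and $\langle\nu,s\rangle=\theta|\nu|_{\bar H}^2<0$.

In each step $z$ decreases by the corresponding value $\bar\sigma>0$ of $\sigma$, and the model equals $z$ at the point reached. In the last phase $\bar\sigma=\bar\xi$. Also $\langle b,s\rangle<0$, except in the first step, where $\langle b,s\rangle=0$.

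We claim the following, for the iterates up to the release point and for the matrices before the release update. They converge to those of the limit run, with $\bar H$ extended by the identity, and
$$\langle w_i,x_n\rangle=O(1/K),\qquad H_nw_i=w_i+O(1/K),\qquad\check f_{n-1}(x_n)-z(x_n)\to0 .\tag{19}$$

The first step is exact, and we argue by induction. Let $x^\circ$ solve (1) with the steep linearizations omitted. Then $x^\circ=x_n-H_nG^\circ$ with $G^\circ\in\Pi$. So $x^\circ$ tends to the next point of the limit run, and its $w_i$-components are $O(1/K)$.

Moving from $x^\circ$ by $-(C/K)W$, with $C$ large, brings all steep linearizations below $z$. This move increases the reduced objective by only $O(K^{-2})$, because $\langle G^\circ,W\rangle=0$. By strong convexity, $x_{n+1}=x^\circ+O(1/K)$, and the two models differ by $O(K^{-2})$ at $x_{n+1}$.

At a fresh wall, $|v|_H$ is of order $K$ and $r=O(1)$. So (5) changes $H$ by $O(1/K)$. At a tilted wall, $v=-e-\frac32\nu$, and the $w_i$-components of $s$ and $u$ are $O(1/K)$. So the update converges to that of Lemma 3(iii) and preserves (19). The claim is proved.

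*A fresh wall is active at the next candidate.* Let $g_n=\kappa e+Kw_i$ be a fresh wall. By Lemma 2, $w_i$ is orthogonal to all earlier steps and $H_{n-1}w_i=w_i$. Let $s,u,r,\rho$ refer to the update made at $x_n$. Then
$$H_nw_i=w_i+(K/\rho)s-(rK/\rho^2)u .$$

Suppose $\ell_n$ is inactive at $x_{n+1}$. Then the vector $G$ of that step is orthogonal to $w_i$. Moreover $\langle s,G\rangle\to-\bar\sigma$, since $\bar H$ is not updated at $x_n$. Consequently
$$K\langle w_i,x_{n+1}-x_n\rangle=-(K^2/\rho)\langle s,G\rangle+O(1/K)\ge-o(1).$$
This gives $\ell_n(x_{n+1})\ge f_n-\kappa\bar\sigma-o(1)$. But the model value at $x_{n+1}$ is $f_n-h_n-\bar\sigma+o(1)$, a contradiction. Hence $\ell_n$ is active, and
$$\langle g_n,x_{n+1}-x_n\rangle=-h_n-\bar\sigma+o(1).\tag{20}$$

We now fix $t$ so large that $-t\langle b,\bar s\rangle>\bar h+\bar\xi$, where $\bar s$ is the limit of the step that leads to the release point.

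*Release and exit.* In the release update,
$$v=-\sqrt KW-tb,\qquad u=-\sqrt KW+O(1),\qquad r=O(1),\qquad\rho=QK+O(1).$$
By (5), $H$ changes by $o(1)$, and
$$\langle w_i,H_+e\rangle=\big(\bar\xi/Q+o(1)\big)K^{-1/2}\qquad(i=1,\dots,Q).\tag{21}$$

The step $-H_+e$ therefore lowers every steep linearization by an amount of order $\sqrt K$. It also ends where $\ell_1<z$. So it leads to the candidate $x_L$, where $\ell_0$ alone is active, and we get $\ell_L=\ell_0$.

In the exit update, $|v|_H$ is of order $K$ and $r=O(\sqrt K)$. So $H$ changes by $O(1/K)$, and (21) holds for $H_L$ as well.

It follows that $\langle g_n-e,H_Le\rangle\to+\infty$ for the steep linearizations. For the entry, this quantity tends to $-\theta|\nu|^2_{\bar H}>0$. Since $|e|_{H_L}^2\to\bar\xi<1$, property (d) holds. Property (c) follows from the table and the limit run.

*Property (a).* With $h_0=0$, every step satisfies
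$$\delta_n=h_n+\bar\sigma/2+o(1),\qquad f_n-f_{n+1}=h_n-h_{n+1}+\bar\sigma+o(1).$$
So (2) holds, by (18) when the heights do not tend to $0$. For (12), we list the limits of $\langle g_{n+1},x_{n+1}-x_n\rangle$.

- At the entry it is $-(1-c)>-m'/2$.
- At a fresh wall it is $-\kappa\bar\sigma>-m'\bar\sigma/2$.
- At a tilted wall it is $0$, by (20).
- At the release it is positive, by (20) and the choice of $t$.
- At the exit it is $-\bar\xi>-m'(\bar h+\bar\xi/2)$.

*Property (b).* The heights are positive for $0<n<L$, and only $\ell_0$ was active at the candidate $x_L$. This settles all comparisons of a linearization with later points, and all comparisons involving $\ell_0=\ell_L$.

It remains to show $\ell_n(x_j)<f_j$ for $j<n<L$, which we do by induction on $n$.

- For the entry, $\ell_1(x_0)=1/K-c<0$.
- For a fresh wall,
$$\ell_n(x_j)-f_j=h_n-h_j-(1-\kappa)\big(z(x_j)-z(x_n)\big)+o(1).$$
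This has a negative limit, because the heights increase by less than $\bar\xi/2$ in each step of the last phase.
- For a tilted or release wall, $\ell_{n-1}$ is active at $x_n$, so $\ell_n-\ell_{n-1}=h_n+\langle v,\cdot-x_n\rangle$. For the release wall this has a negative limit at every earlier iterate, by the choice of $t$ and the sign of $\langle b,s\rangle$. For a tilted wall and $j\ge1$, its limit at $x_j$ is that of $z(x_n)-z(x_j)$, which is negative.
- Finally, for a tilted wall and $j=0$,
$$\ell_n(x_0)=\ell_n(x_1)+\langle g_n,e\rangle<-1+1/K+\langle g_n,e\rangle<0 .$$

There are finitely many conditions, and all of them hold for large $K$. □

Propositions 9 and 10 give the main result of this section.

**Theorem 11.** *For every $0<m<m'<1$ there are a dimension $N$ and a Lipschitz convex function on $\mathbb R^N$, with a unique minimizer, such that the following holds for the BFGS version of Algorithm 19 of [LS94] started at $0$. The curved search always accepts $t=1$ as a descent-step, the function is affine near each iterate, and the iterates converge to a nonoptimal point. Algorithm 1 generates the same sequence.* □

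No null-step, interpolation or extrapolation occurs in this run. The rules and the tolerance governing them are therefore irrelevant.

## 5 Convergence at Points of Differentiability

The update (4) satisfies
$$\operatorname{tr}M_+-\operatorname{tr}M=\frac{\|v\|^2}\rho-\frac{\|v-G\|^2}D,\qquad\frac{\|v\|^2}\rho\le\operatorname{tr}M,\tag{22}$$
because $Mu=v-G$ and $\rho\ge|v|_H^2$. The determinant is multiplied by $\rho/D$.

In §3, the decrease of the determinant was absorbed by small eigenvalues while the largest one grew. We therefore use a determinant that ignores small eigenvalues.

**Lemma 12.** *Let $\mu>0$, $s\ne0$, $v\ne0$ and $r\ge0$, and assume $\eta:=\mu\|s\|^2/\sigma\le1$. Then*
$$\frac{\det(M_++\mu\mathrm I)}{\det(M+\mu\mathrm I)}\le\frac\rho D+3\sqrt\eta .$$

*Proof.* Put $A=|v|_H^2$ and $E=H-(M+\mu\mathrm I)^{-1}$, so that $0\preceq E\preceq H$. Define
$$a_1=\langle Ms,EMs\rangle,\qquad a_2=\langle v,Ev\rangle,\qquad a_3=\langle Ms,Ev\rangle .$$
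Then $a_3^2\le a_1a_2$ and $a_2\le A\le\rho$. Since $MEM=\mu M(M+\mu\mathrm I)^{-1}\preceq\mu\mathrm I$, we also have $a_1\le\eta\sigma$.

By the determinant formula for a rank-two correction, $D\rho$ times the ratio equals
$$(a_1+a_2+2a_3)(\rho+A-a_2)+(\rho-a_2-a_3)^2=\rho^2-a_2r+2a_3A+a_3^2+a_1(\rho+A-a_2).$$
This is at most $\rho^2+2\rho\sqrt{\eta\sigma\rho}+2\rho\eta\sigma$. Divide by $D\rho$ and use $2\sqrt{\sigma\rho}\le\sigma+\rho\le D$. □

**Theorem 13.** *Suppose that Algorithm 1 makes infinitely many descent-steps, and that the matrix is left unchanged whenever $v=0$. Assume that $\{x_n\}$ is bounded and that $f$ is differentiable at each of its cluster points. Then every cluster point minimizes $f$.*

*Proof.* Suppose instead that $f(x_n)\downarrow\bar f>f(y)$ for some $y$. By (2), $\sum\delta_n<\infty$.

Let $G_n$, $\sigma_n$ and $v_n$ refer to the step from $x_n$ to $x_{n+1}$. The affine function $\check f(x_{n+1})+\langle G_n,\cdot-x_{n+1}\rangle$ lies below $f$. Its values at $x_n$ and $x_{n+1}$ are $f(x_n)-\delta_n+\sigma_n/2$ and $f(x_n)-\delta_n-\sigma_n/2$. Hence $\sigma_n\le2\delta_n$, and $G_n$ is a $2\delta_n$-subgradient of $f$ at both points. This has two consequences.

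First, $\langle G_n,x_n-y\rangle\ge\bar f-f(y)-2\delta_n$. So $\|G_n\|\ge\gamma>0$ for large $n$. With $\tau_n=\operatorname{tr}M_n$, we obtain
$$\sigma_n\ge\gamma^2/\tau_n,\qquad\sum_n1/\tau_n<\infty .\tag{23}$$

Second, along any convergent subsequence of $\{x_n\}$, subgradients and $o(1)$-subgradients tend to the gradient at the limit. Thus $G_n-g(x_n)\to0$ and $G_n-g(x_{n+1})\to0$, so $v_n\to0$.

Call $n$ *rising* if $\tau_{n+1}>\tau_n$. By (22), a rising index satisfies $\rho/D<\|v_n\|^2/\|v_n-G_n\|^2$, which tends to $0$. Choose $n_0$ such that, for $n\ge n_0$, the first inequality in (23) holds and $\rho/D\le2^{-3N-2}$ at all rising indices.

Given a large number $T$, let $n_1$ be the first index after $n_0$ with $\tau_{n_1}>T$. By (23), $n_1$ exists and $n_1-n_0\le CT$, where $C$ denotes constants independent of $T$. The trace at most doubles in each step, so there are at least $\log_2(T/\tau_{n_0})$ rising indices in $[n_0,n_1[$.

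Apply Lemma 12 on this interval with $\mu=T^{-3}$. The steps are bounded and $\sigma_n\ge\gamma^2/T$, so $\sqrt\eta\le C/T$. Every step therefore multiplies $\det(M+\mu\mathrm I)$ by at most $1+C/T$. For large $T$, a rising step multiplies it by at most $2^{-3N-1}$. Hence
$$T^{-3N}\le\det(M_{n_1}+\mu\mathrm I)\le C(1+C/T)^{CT}(T/\tau_{n_0})^{-3N-1}\le C'T^{-3N-1}.$$
This is impossible for large $T$. □

If there are only finitely many descent-steps and the last matrix is nonsingular, the last center is optimal [LS94, Theorem 11]. Thus, with the above convention for $v=0$, Algorithm 1 minimizes every differentiable convex function with bounded level sets.

**Remark 14.** All our results concern the reversal pair (3); we have not treated the other pair of [LS94], which is obtained by regularizing the model. Theorem 13 does not cover the curved search. Our examples have infinitely many affine pieces and are not strongly convex. We do not know whether a failure is possible for polyhedral functions, for strongly convex functions, or with bounded iterates in the plane. □
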